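\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\nabla}
\newcommand{\ga}{\nabla^{\mathrm{a}}}
\newcommand{\gj}{\nabla^{\mathrm{j}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\0}{\mathbf{0}}
\renewcommand{\a}{\mathbf{a}}
\renewcommand{\b}{\mathbf{b}}
\renewcommand{\c}{\mathbf{c}}
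\renewcommand{\d}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\title{The limit of progressive hedging for nonconvex\\ and mixed-integer problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines what the alternating direction method of multipliers, in the form of progressive hedging, computes on a nonconvex two-stage problem with many scenarios and a large penalty.
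The first stage is continuous, while the second may be any bounded polynomial or mixed-integer program with relatively complete recourse.
No constraint qualification, second-order condition or starting point near a solution is required.
In the interior of the first-stage feasible set, the consensus iterates are shown to follow the gradient flow of the expected cost, except that the contribution of the jumps of the recourse function is multiplied by $\pi^2/12$.
This factor does not depend on the problem.
Consequently the method finds approximately stationary points when the recourse function is continuous, and is in general biased when it is not.
The bias vanishes as the multiplier step length tends to zero, and for pure integer recourse it is removed by rescaling the second-stage costs.
With $N$ scenarios, the description holds for penalties of smaller order than $(N/\log N)^2$, and this threshold is sharp.
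\end{abstract}

\section{Introduction}

This work concerns the alternating direction method of multipliers (ADMM) for problems made of many nonconvex blocks that share a few variables.
In stochastic programming the blocks are scenarios, and the method is the progressive hedging algorithm of Rockafellar and Wets \cite{rw}.
It is attractive because each scenario can be handed to an existing solver.
It has therefore long been applied outside its convex theory, notably to mixed-integer problems \cite{lw,ww}.
The underlying question is how the point it produces is related to the problem that was posed.

One line of work answers this question near a regular solution.
Harwood \cite{harwood} proves local convergence of ADMM with nonconvex constraints, under linear independence and second-order sufficient conditions, once the penalty exceeds a critical value.
That paper presents its result as a basis for nonconvex progressive hedging, and raises three further issues: global rather than local solution of the subproblems, the effect of a step length in the multiplier update, and the size of the critical penalty.
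These are the starting point of the present work.
Other local results, based on generalized monotonicity, appear in \cite{rock19,evens}.

A second line of work removes the need to start near a solution.
The analyses in \cite{hong,wang} rely on a smooth block, and \cite{sun} handles nonconvex constraints by placing ADMM inside an outer loop.
Recently, \cite{lin} proved convergence with a fixed penalty for a prox-regular constraint set and a Lipschitz prox-regular term, under a subtransversality condition.
In \cite{atenas}, splitting methods with vanishing stepsizes are treated for locally Lipschitz, Clarke regular functions.
However, the optimal value of a nonconvex second stage is typically not Clarke regular; this motivates the different method of \cite{licui}.
With integer variables it is typically not even continuous.

For mixed-integer problems, progressive hedging is known to cycle \cite{ww}.
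Guarantees have been obtained for the lower bounds that its multipliers provide \cite{gade}, for a variant that solves the Lagrangian dual \cite{boland}, and for its use within branch-and-bound \cite{atakan}.
Closest in aim to the present work is \cite{christiansen}, which studies convergence of a modified method to feasible points for a fixed set of scenarios.
To our knowledge, no previous result identifies what the unmodified method computes when the recourse function is discontinuous.

\textbf{Contribution and structure.}
We study the method with $N$ sampled scenarios, penalty $\rho$ and multiplier step length $\tau\in(0,1]$.
The expected cost $F$ is differentiable even when every scenario cost is discontinuous.
Its gradient is a sum $\ga F+\gj F$, where the first term is the expected gradient of the scenario costs and the second comes from their jumps.
The main result, Theorem~\ref{thm:main}, states that if $\rho$ and $N/(\sqrt\rho\log\rho)$ are large, then the consensus iterate $\y^k$ stays close to the solution, at time $k/\rho$, of
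\[
\dot\y=-\ga F(\y)-\kappa(\tau)\,\gj F(\y).
\]
The function $\kappa$ is explicit and independent of the problem, with
\[
\kappa(1)=\frac{\pi^2}{12},\qquad \abs{\kappa(\tau)-1}\le\tau .
\]
This yields stationarity guarantees for continuous, pure integer and mixed-integer recourse, with a penalty and an iteration count that do not grow with $N$ (Corollary~\ref{cor:stationary}).
It also shows that the standard method ($\tau=1$) undervalues fixed charges by about $18\%$.
Theorem~\ref{thm:example} gives a problem with one binary variable per scenario and a strongly convex expected cost, on which no choice of $\rho\to\infty$ makes the standard method consistent.
On that problem, penalties of larger order than $(N/\log N)^2$ freeze the iterates at their starting point.

The problem and method are stated in \S\ref{sec:statement}, and the main result is proved in \S\ref{sec:analysis}.
Its relation to earlier ideas and its limitations are discussed in \S\ref{sec:discussion}.
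The negative results are in \S\ref{sec:examples}.
Three technical lemmata are proved in the appendices.

\section{Statement and preliminaries}
\label{sec:statement}

\subsection{Problem statement, notation}

Let $\bxi=(\h,\bze)$ be a random vector in $\R^d$.
Here $\h$ is a right-hand side, and $\bze$, which may be absent, collects all other random data.
For $X\subset\R^n$, consider
\begin{equation}
\label{problem}
\tag{P}
\min_{\y\in X}\; F(\y)\equiv g(\y)+\mathbb{E}\big[\Phi(\h-\T(\bze)\y,\bze)\big],
\end{equation}
where the recourse function is
\[
\Phi(\b,\bze)=\min_{\z}\set{f(\z,\bze):\c(\z,\bze)=\b,\ \z\in Z}.
\]
Inequalities are handled with slack variables, and integrality restrictions are part of $Z$.
Given independent samples $\bxi_1,\dots,\bxi_N$ of $\bxi$, the problem passed to the algorithm is
\begin{equation}
\label{sampled}
\begin{aligned}
\min_{\x_i,\z_i,\y}\;&\textstyle\sum_{i=1}^N \big(g(\x_i)+f(\z_i,\bze_i)\big)\\
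\mathrm{s.t.}\;&\c(\z_i,\bze_i)+\T(\bze_i)\x_i=\h_i,\quad \x_i\in X,\quad \z_i\in Z,\quad\forall i,\\
&\x_i-\y=\0,\quad\forall i.
\end{aligned}
\end{equation}

Vectors and matrices are written in bold, and $\norm{\cdot}$ is the Euclidean norm.
For a point or set $A$, $B_r(A)=\set{\s:\dist(\s,A)\le r}$.
The oscillation $\osc_A$ of a function is its supremum minus its infimum on $A$.
We use the convention $0^0=1$.
The letter $C$ denotes positive constants that may change between occurrences and never depend on $\rho$ or $N$.

\subsection{Method statement}

Algorithm~\ref{alg} is ADMM applied to the last constraints of Problem~\eqref{sampled}.
For $\tau=1$ it is progressive hedging in its usual two-stage form.
Subproblem minimizers need not be unique.
A \emph{run} is any sequence of iterates consistent with the algorithm, and all results hold for every run.

\begin{algorithm}[ht]
\caption{Progressive hedging for Problem~\eqref{sampled}}
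\label{alg}
\begin{algorithmic}
\REQUIRE $\rho>0$, $\tau\in(0,1]$, $\y^0$, and $\blam_1^0,\dots,\blam_N^0$ with $\sum_i\blam_i^0=\0$
\FOR{$k\in\set{0,1,2,\dots}$}
\STATE For each $i$, find a global minimizer $(\x_i^{k+1},\z_i^{k+1})$ of
\begin{equation}
\label{SP}
\tag{SP}
\begin{aligned}
\min_{\x\in X,\ \z\in Z}\;&g(\x)+f(\z,\bze_i)+(\blam_i^k)\tr(\x-\y^k)+\frac\rho2\norm{\x-\y^k}^2\\
\mathrm{s.t.}\;&\c(\z,\bze_i)+\T(\bze_i)\x=\h_i.
\end{aligned}
\end{equation}
\STATE $\y^{k+1}=\frac1N\sum_i\x_i^{k+1}$
\STATE $\blam_i^{k+1}=\blam_i^k+\tau\rho(\x_i^{k+1}-\y^{k+1})$ for each $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

The following three assumptions are in force throughout.

\begin{assumption}
\label{assm:data}
The mappings $f$, $g$, $\c$ and $\T$ are polynomial.
The set $X$ is compact with nonempty interior, and $Z$ is compact and semialgebraic.
\end{assumption}

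This covers bounded mixed-integer linear and polynomial programs.
The second assumption ensures that the discontinuities of different scenarios occur in different places.

\begin{assumption}
\label{assm:density}
The vector $\bxi$ has a density $\varphi$ that is Lipschitz on $\R^d$ and has compact support.
\end{assumption}

The third is relatively complete recourse.

\begin{assumption}
\label{assm:recourse}
The value $\Phi(\h-\T(\bze)\y,\bze)$ is finite for all $\y\in X$ and all $(\h,\bze)$ in the support of $\varphi$.
\end{assumption}

\subsection{Preliminary analysis}

Define the $d\times n$ matrix
\[
\M(\bxi)=-\begin{bmatrix}\T(\bze)\\ \0\end{bmatrix},
\]
so that the recourse cost at $\y$ is $\Phi(\s)$ with $\s=\bxi+\M(\bxi)\y$.
The map $\bxi\mapsto\s$ preserves volume, and $\M(\s)=\M(\bxi)$.
Hence $\s$ has density $\varphi_{\y}(\s)=\varphi(\s-\M(\s)\y)$, and moving the first stage from $\y$ to $\y+\p$ changes the recourse cost to $\Phi(\s+\M(\s)\p)$.

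By Assumption~\ref{assm:data}, $\Phi$ is lower semicontinuous and semialgebraic, with closed domain.
Intersect this domain with a closed ball containing the supports of all $\varphi_{\y}$, $\y\in X$.
On the resulting compact set $\Omega$ the function $\Phi$ is bounded, and we redefine it to equal $\sup_\Omega\Phi$ outside $\Omega$.
By Assumption~\ref{assm:recourse}, this changes neither $F$ nor the iterates.
Thus $\Phi:\R^d\to\R$ is now bounded, lower semicontinuous and semialgebraic.
Fix a closed ball $S$ with $\Omega\subset\interior S$, and constants
\[
R\ge1\ \text{ with }\ \tfrac12R^2>\osc_Xg+\osc_{\R^d}\Phi,
\qquad
\ell=4R\max\big\{1,\max\nolimits_S\norm{\M}\big\}.
\]

Write $\eps=\rho^{-1/2}$ and $\beta=1-\tau$.
After eliminating $\z$ and completing the square, \eqref{SP} becomes
\begin{equation}
\label{eq:prox}
\min_{\x\in X}\; g(\x)+\Phi(\bxi_i+\M(\bxi_i)\x)+\frac1{2\eps^2}\norm{\x-\y^k+\eps^2\blam_i^k}^2 .
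\end{equation}
Let $\d_i^k=(\y^k-\x_i^{k+1})/\eps-\eps\blam_i^k$, and let $\bar\d^k$ be its average over $i$.
The multipliers always sum to zero, so the updates read
\begin{equation}
\label{eq:updates}
\y^{k+1}=\y^k-\eps\bar\d^k,
\qquad
\eps\blam_i^{k+1}=\beta\eps\blam_i^k-\tau(\d_i^k-\bar\d^k).
\end{equation}
Suppose that $B_{2R\eps}(\y^k)\subset X$ and
\begin{equation}
\label{eq:multbound}
\max\nolimits_i\norm{\blam_i^k}\le2R\sqrt\rho .
\end{equation}
Then $\y^k-\eps^2\blam_i^k$ is feasible in \eqref{eq:prox}, and comparison with it gives $\norm{\d_i^k}<R$.
By \eqref{eq:updates}, the bound \eqref{eq:multbound} then holds at iteration $k+1$ as well.

Next we describe the discontinuities of $\Phi$.
The following lemma is proved in Appendix~\ref{app:geometry}.

\begin{lemma}
\label{lem:structure}
There are compact semialgebraic sets $\Sigma'\subset\Sigma\subset\Omega$, of dimensions at most $d-2$ and $d-1$ respectively, with the following properties.
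\begin{enumerate}
\item $\Phi$ is continuously differentiable outside $\Sigma$, and $\grad\Phi$ is integrable.
\item $\Sigma_0=\Sigma\setminus\Sigma'$ is a (possibly empty) $C^2$ hypersurface of finite area, with a continuous unit normal $\bnu$. The restriction of $\Phi$ to $\Sigma_0$ is continuous.
\item At each $\bsi\in\Sigma_0$, $\Phi$ has limits $\Phi^\pm(\bsi)$ from the sides toward which $\pm\bnu(\bsi)$ point. These limits are continuous in $\bsi$.
\end{enumerate}
\end{lemma}

We may now define, for $\y\in X$,
\begin{align*}
\ga F(\y)&=\grad g(\y)+\int\M(\s)\tr\grad\Phi(\s)\,\varphi_{\y}(\s)\,d\s,\\
\gj F(\y)&=\int_{\Sigma_0}\big(\Phi^+(\bsi)-\Phi^-(\bsi)\big)\,\M(\bsi)\tr\bnu(\bsi)\,\varphi_{\y}(\bsi)\,d\bsi,
\end{align*}
where $d\bsi$ is surface measure.
Both fields are Lipschitz on $X$, because $\varphi_{\y}(\s)$ is Lipschitz in $\y$, uniformly for $\s\in S$.
Since $\varphi_{\y}$ vanishes on the boundary of $\Omega$, the redefinition of $\Phi$ contributes nothing to $\gj F$.
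Finally, let
\begin{equation}
\label{eq:kappa}
\kappa(\tau)=\int_0^1\frac{\sum_{j\ge1}j\,\beta^{\fl{j\alpha}}}{\big(\sum_{j\ge1}\beta^{\fl{j\alpha}}\big)^2}\,d\alpha,
\qquad
\v_\tau=\ga F+\kappa(\tau)\gj F .
\end{equation}

\section{Convergence analysis}
\label{sec:analysis}

By \eqref{eq:updates}, the consensus variable takes a step of size $1/\rho$ against the average of the vectors $\d_i^k/\eps$, which we think of as forces.
A scenario far from its discontinuities exerts approximately its gradient.
A fraction of order $\eps$ of the scenarios lie within order $\eps$ of a discontinuity, and each of these exerts a force of order $1/\eps$.
Their total effect is therefore of order one.
These scenarios cycle rapidly compared with the motion of $\y^k$, so their forces can be averaged over time.
The first subsection carries out this averaging, and the second states the main result.

\subsection{Supporting results}

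We begin with one scenario, in one dimension, with the consensus variable held at signed distance $\gamma$ from a discontinuity.
For $r_+,r_-\ge0$, let
\[
W(x)=\tfrac12r_+^2\ \ (x>0),\qquad W(0)=0,\qquad W(x)=\tfrac12r_-^2\ \ (x<0).
\]
Let $\mathcal{P}(u)$ be the set of minimizers of $W(x)+\frac12(x-u)^2$.
For $u\ge0$ it is $\set{0}$ if $u<r_+$, $\set{u}$ if $u>r_+$, and $\set{0,u}$ if $u=r_+$.
The case $u\le0$ is symmetric.
Consider the recursion
\begin{equation}
\label{eq:scalar}
x_k\in\mathcal{P}(u_k),\qquad u_{k+1}=u_k-\tau(x_k-\gamma).
\end{equation}

\begin{lemma}
\label{lem:scalar}
There is a bounded measurable function $m$, vanishing outside $[-r_-,r_+]$, such that for almost every $\gamma$,
\[
\frac1K\sum_{k=0}^{K-1}(u_k-x_k)\to m(\gamma)\quad\text{as }K\to\infty,
\]
uniformly over all solutions of \eqref{eq:scalar} with $u_0$ in a bounded set.
Furthermore,
\[
\int m(\gamma)\,d\gamma=\kappa(\tau)\,\frac{r_+^2-r_-^2}{2},
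\qquad \kappa(1)=\frac{\pi^2}{12},
\qquad \abs{\kappa(\tau)-1}\le\tau .
\]
\end{lemma}

The proof is in Appendix~\ref{app:scalar}, but the origin of the constant is easy to see when $\tau=1$.
Take $r_+=1$, $r_-=0$ and $\gamma\in(0,1)$, with $1/\gamma$ not an integer.
Then $u_k$ runs through $\gamma,2\gamma,3\gamma,\dots$ while $x_k=0$.
Once $u_k$ exceeds $1$, the scenario pays for the jump and $u_k$ returns to $\gamma$.
Hence $m(\gamma)=\frac12\gamma\fl{1/\gamma}$, and
\[
\int_0^1m(\gamma)\,d\gamma=\frac12\sum_{j\ge1}\int_0^{1/j}\gamma\,d\gamma=\frac{\pi^2}{24},
\]
whereas the height of the jump is $\frac12$.

The next result evaluates integrals that concentrate near $\Sigma$.
Some care is needed because $\grad\Phi$ may be unbounded; a constraint such as $z^2=b$ already produces a square-root singularity.
All integrands below are dominated by a multiple of
\[
D_\eps(\s)=
\begin{cases}
1/\eps,&\s\in B_{\ell\eps}(\Sigma),\\[2pt]
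\min\Big\{1+\max_{B_{\ell\eps}(\s)}\norm{\grad\Phi},\ \ \eps^{-1}\big(\eps+\osc_{B_{\ell\eps}(\s)}\Phi\big)^{1/2}\Big\},&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:layer}
For small $\eps$ we have $D_\eps\le C/\eps$ and $\int_SD_\eps\le C$.
Let $\eps$ run through a sequence tending to zero, let $\y_\eps\to\y$ in $X$, and let $\Psi_\eps$ be measurable with $\abs{\Psi_\eps}\le CD_\eps$ on $S$.
Suppose that
\begin{enumerate}
\item $\Psi_\eps(\s)\to\Psi(\s)$ for each $\s\in S\setminus\Sigma$;
\item $\eps\Psi_\eps(\bsi+\eps t\bnu(\bsi))\to\chi(\bsi,t)$ for each $\bsi\in\Sigma_0$ and almost every $t\in[-\ell,\ell]$.
\end{enumerate}
Then
\[
\int\Psi_\eps\varphi_{\y_\eps}\,d\s\to\int\Psi\varphi_{\y}\,d\s+\int_{\Sigma_0}\int_{-\ell}^{\ell}\chi(\bsi,t)\,dt\ \varphi_{\y}(\bsi)\,d\bsi .
\]
\end{lemma}

The proof is in Appendix~\ref{app:geometry}.
To verify the second condition we use the following fact.
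Let $\bsi\in\Sigma_0$, $\a=\M(\bsi)\tr\bnu(\bsi)$ and $\s_\eps=\bsi+\eps t\bnu(\bsi)$.
Since $\Sigma_0$ is $C^2$, the signed distance from $\s_\eps+\eps\M(\s_\eps)\p$ to $\Sigma_0$ is
\begin{equation}
\label{eq:signed}
\eps\,(t+\a\tr\p)+O(\eps^2),
\end{equation}
uniformly for bounded $\p$.
A first application justifies the notation $\ga F$ and $\gj F$.

\begin{lemma}
\label{lem:gradient}
$F$ is continuously differentiable on $\interior X$, with $\grad F=\ga F+\gj F$.
\end{lemma}
\begin{proof}
For a unit vector $\e$, let $\Psi_\eps(\s)=\big(\Phi(\s+\eps\M(\s)\e)-\Phi(\s)\big)/\eps$.
Then $\int\Psi_\eps\varphi_{\y}$ is the difference quotient of $F-g$ at $\y$ in the direction $\e$.
Boundedness of $\Phi$ and the mean value theorem give $\abs{\Psi_\eps}\le CD_\eps$.
Outside $\Sigma$, $\Psi_\eps\to\e\tr\M\tr\grad\Phi$.
By \eqref{eq:signed}, the second condition of Lemma~\ref{lem:layer} holds with
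\[
\chi(\bsi,t)=(\Phi^+-\Phi^-)\big(1_{\set{t+\a\tr\e>0}}-1_{\set{t>0}}\big),
\]
whose integral over $[-\ell,\ell]$ is $(\Phi^+-\Phi^-)\a\tr\e$.
Thus the directional derivative of $F$ is $\e\tr(\ga F+\gj F)$, which is linear in $\e$ and continuous in $\y$.
\end{proof}

We now describe everything that one scenario can do during a short window of iterations.
Fix a compact set $Y\subset\interior X$, take $\eps$ small enough that $B_{4R\eps}(Y)\subset X$, and let
\[
K=\lceil\eps^{-1/4}\rceil .
\]
For $\y\in Y$ and $\s\in S$, define $V_{\eps,\y,\s}(\p)=g(\y+\eps\p)+\Phi(\s+\eps\M(\s)\p)$.
An \emph{$(\eps,\y,\s)$-orbit} is a sequence $(\u^j,\p^j)$, $0\le j<K$, such that
\begin{subequations}
\label{eq:orbit}
\begin{align}
\label{eq:orbit1}
&\norm{\u^j}\le3R,\qquad
\p^j\in\arg\min\set{V_{\eps,\y,\s}(\p)+\tfrac12\norm{\p-\u^j}^2:\norm{\p}\le4R},\\
\label{eq:orbit2}
&\norm{\u^{j+1}-\u^j+\tau\p^j}\le3\sqrt\eps\qquad(j<K-1).
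\end{align}
\end{subequations}
Its \emph{mean force} is $\frac1{K\eps}\sum_j(\u^j-\p^j)$.

Comparison with $\p=\u^j$ in \eqref{eq:orbit1} gives
\[
\tfrac12\norm{\u^j-\p^j}^2\le V_{\eps,\y,\s}(\u^j)-V_{\eps,\y,\s}(\p^j).
\]
The right-hand side is less than $\frac12R^2$, so $\norm{\u^j-\p^j}<R$ and $\norm{\p^j}<4R$.
It is also at most $C\eps+\osc_{B_{\ell\eps}(\s)}\Phi$.
If $\s\notin B_{\ell\eps}(\Sigma)$, we have in addition the stationarity condition
\begin{equation}
\label{eq:stationarity}
(\u^j-\p^j)/\eps=\grad g(\y+\eps\p^j)+\M(\s)\tr\grad\Phi(\s+\eps\M(\s)\p^j).
\end{equation}
Together, these show that \eqref{eq:orbit1} alone implies
\begin{equation}
\label{eq:dominated}
\norm{\u^j-\p^j}/\eps\le CD_\eps(\s).
\end{equation}
Orbits always exist: with $\u^0=\0$ and $\u^{j+1}=\beta\u^j+\tau(\u^j-\p^j)$, we have $\norm{\u^j}\le R$ for all $j$.

The next lemma shows that orbits near $\Sigma_0$ reduce to the scalar recursion.

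\begin{lemma}
\label{lem:blowup}
Let $\bsi\in\Sigma_0$ and $\a=\M(\bsi)\tr\bnu(\bsi)$.
There is a function $\bchi(\bsi,\cdot)$ with values in $\R^n$ such that
\[
\int_{-\ell}^\ell\bchi(\bsi,t)\,dt=\kappa(\tau)\big(\Phi^+(\bsi)-\Phi^-(\bsi)\big)\a
\]
and such that the following holds for almost every $t$.
As $\eps\to0$, $\frac1K\sum_j(\u^j-\p^j)\to\bchi(\bsi,t)$, uniformly over $\y\in Y$ and all $(\eps,\y,\bsi+\eps t\bnu(\bsi))$-orbits.
\end{lemma}
\begin{proof}
By lower semicontinuity, $r_\pm=\big(2(\Phi^\pm(\bsi)-\Phi(\bsi))\big)^{1/2}$ are real, and they are less than $R$.
Use them to define $W$ and $m$.
Fix $t\ne0$ and any points $\y_\eps\in Y$, and put
\[
V_\eps=V_{\eps,\y_\eps,\bsi+\eps t\bnu(\bsi)}-g(\y_\eps)-\Phi(\bsi),
\qquad
V(\p)=W(t+\a\tr\p).
\]
Let $\p_\eps\to\p$.
If $t+\a\tr\p\ne0$, then $V_\eps(\p_\eps)\to V(\p)$ by \eqref{eq:signed} and Lemma~\ref{lem:structure}.
If $t+\a\tr\p=0$, then $\liminf V_\eps(\p_\eps)\ge0=V(\p)$ by lower semicontinuity.
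In this second case $\a\ne\0$.
The intermediate value theorem along the direction $\a$ then gives points $\p'_\eps\to\p$ at which the signed distance \eqref{eq:signed} is zero.
For these, $V_\eps(\p'_\eps)\to0$, because $\Phi$ is continuous on $\Sigma_0$.

It follows that if pairs satisfying \eqref{eq:orbit1} converge to $(\u,\p)$ as $\eps\to0$, then
\[
V(\p)+\tfrac12\norm{\p-\u}^2\le V(\p')+\tfrac12\norm{\p'-\u}^2
\]
whenever $\norm{\p'}<4R$.
The inequality also holds for $\norm{\p'}\ge4R$, since its right-hand side is then at least $\frac12R^2>V(\u)$.
So $\p$ is a global minimizer of $V+\frac12\norm{\cdot-\u}^2$.
If $\a=\0$, this forces $\p=\u$, and the lemma holds with $\bchi=\0$.

Otherwise let $\n=\a/\norm{\a}$ and $\gamma=t/\norm{\a}$.
Then $\u-\p$ is a multiple of $\n$, and $\gamma+\n\tr\p\in\mathcal{P}(\gamma+\n\tr\u)$.
Consider any limit, as $\eps\to0$, of segments of orbits of a fixed length $K_0$.
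By \eqref{eq:orbit2}, the numbers $u_j=\gamma+\n\tr\u^j$ and $x_j=\gamma+\n\tr\p^j$ obtained from this limit solve \eqref{eq:scalar}, with $\abs{u_0}\le\abs\gamma+3R$.

Suppose that $\gamma$ is outside the null set of Lemma~\ref{lem:scalar}, and let $\eta>0$.
Choose $K_0$ so that the average of $u_j-x_j$ along every such solution is within $\eta$ of $m(\gamma)$.
By compactness, for small $\eps$ the average of $\u^j-\p^j$ over every segment of length $K_0$ of every orbit is within $2\eta$ of $m(\gamma)\n$.
Cut an orbit into such segments.
The leftover terms change its average by at most $2RK_0/K$, which tends to zero.
This proves the convergence, with $\bchi(\bsi,t)=m(t/\norm{\a})\n$.
This function vanishes for $\abs t>R\norm{\a}$, and $R\norm{\a}\le\ell$, so its integral is given by Lemma~\ref{lem:scalar}.
\end{proof}

For a unit vector $\e$, let $\Psi^{\e}_{\eps,\y}(\s)$ be the supremum, over all $(\eps,\y,\s)$-orbits, of the inner product of $\e$ with the mean force.
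This is a deterministic function.
It is semialgebraic in $\s$ by the Tarski--Seidenberg theorem, and hence measurable.
Using it avoids any difficulty with the dependence between the sample and the iterates.

\begin{proposition}
\label{prop:mean}
As $\eps\to0$, $\int\Psi^{\e}_{\eps,\y}\,\varphi_{\y}\,d\s\to\e\tr\v_\tau(\y)$, uniformly for $\y\in Y$.
\end{proposition}
\begin{proof}
Since $Y$ is compact and $\v_\tau$ is continuous, it suffices to consider sequences $\eps\to0$ and $\y_\eps\to\y$.
We apply Lemma~\ref{lem:layer} to $\Psi^{\e}_{\eps,\y_\eps}$, which is dominated as required by \eqref{eq:dominated}.
By \eqref{eq:stationarity}, the first condition holds with $\Psi(\s)=\e\tr\big(\grad g(\y)+\M(\s)\tr\grad\Phi(\s)\big)$, which contributes $\e\tr\ga F(\y)$.
By Lemma~\ref{lem:blowup}, the second holds with $\chi=\e\tr\bchi$, which contributes $\kappa(\tau)\e\tr\gj F(\y)$.
\end{proof}

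We can now pass to a finite sample and to the actual iterates.
Let $\Delta=K/\rho$, and note that $\Delta\to0$ as $\rho\to\infty$.

\begin{proposition}
\label{prop:window}
Let $Y\subset\interior X$ be compact.
There are constants $L$ and $C_0$ such that, for each $\delta\in(0,1]$, the following holds for all sufficiently large $\rho$, all $N$ and all $\y\in Y$.
On an event of probability at least $1-C_0\exp(-\delta^2N/(C_0\sqrt\rho))$, every run that satisfies \eqref{eq:multbound} and $\norm{\y^k-\y}\le\frac12\eps^{3/2}$ at some iteration $k$ satisfies \eqref{eq:multbound} at iterations $k,\dots,k+K$, and
\[
\norm{\y^{j+1}-\y^j}\le L/\rho\quad(k\le j<k+K),
\qquad
\norm{\y^{k+K}-\y^k+\Delta\v_\tau(\y)}\le\delta\Delta .
\]
\end{proposition}
\begin{proof}
The points $\s_i=\bxi_i+\M(\bxi_i)\y$ are independent, with the bounded density $\varphi_{\y}$.
By Lemma~\ref{lem:layer} and \eqref{eq:dominated}, the variables $D_\eps(\s_i)$ and $\Psi^{\e}_{\eps,\y}(\s_i)$ are bounded by $C/\eps$ and have first absolute moments at most $C$.
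Their variances are therefore at most $C/\eps$.
Bernstein's inequality \cite[\S2.8]{blm} bounds the probability that the mean of $N$ independent copies of a centered variable, with bound $b$ and variance $\sigma^2$, exceeds $\eta$ by $\exp(-N\eta^2/(2\sigma^2+2b\eta/3))$.
Combining this with Proposition~\ref{prop:mean}, we obtain an event of the stated probability on which
\begin{equation}
\label{eq:event}
\frac1N\sum_iD_\eps(\s_i)\le C,
\qquad
\frac1N\sum_i\Psi^{\e}_{\eps,\y}(\s_i)\le\e\tr\v_\tau(\y)+\frac{\delta}{\sqrt n}
\end{equation}
for each of the $2n$ signed coordinate vectors $\e$.

Define
\[
\u_i^j=(\y^j-\y)/\eps-\eps\blam_i^j,\qquad \p_i^j=(\x_i^{j+1}-\y)/\eps,
\]
so that $\u_i^j-\p_i^j=\d_i^j$.
We show by induction that \eqref{eq:multbound} and $\norm{\y^j-\y}\le\eps^{3/2}$ hold for $k\le j\le k+K$.
If they hold at $j$, then $\norm{\u_i^j}\le3R$, $\norm{\d_i^j}<R$, and \eqref{eq:multbound} holds at $j+1$.
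Substituting $\x=\y+\eps\p$ in \eqref{eq:prox} shows that $(\u_i^j,\p_i^j)$ satisfies \eqref{eq:orbit1} with $\s=\s_i$.
Then \eqref{eq:updates}, \eqref{eq:dominated} and \eqref{eq:event} give $\norm{\y^{j+1}-\y^j}\le L\eps^2$ for a constant $L$.
As $KL\eps^2\le\frac12\eps^{3/2}$ for small $\eps$, the induction is complete.

The multiplier update gives
\[
\u_i^{j+1}-\u_i^j+\tau\p_i^j=\frac{\y^{j+1}-\y^j}{\eps}+\tau\,\frac{\y^{j+1}-\y}{\eps},
\]
which has norm at most $3\sqrt\eps$.
So each scenario traces an $(\eps,\y,\s_i)$-orbit.
By \eqref{eq:updates}, $(\y^k-\y^{k+K})/\Delta$ is the average of the mean forces of these $N$ orbits.
By \eqref{eq:event}, each coordinate of this average is within $\delta/\sqrt n$ of the corresponding coordinate of $\v_\tau(\y)$.
\end{proof}

\subsection{Main result}

The main result compares the iterates with the solutions of
\begin{equation}
\label{eq:ode}
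\dot\y=-\v_\tau(\y)=-\grad F(\y)+\big(1-\kappa(\tau)\big)\gj F(\y).
\end{equation}
Its conditions on the parameters are
\begin{equation}
\label{eq:regime}
\rho\ge C_*,\qquad N\ge C_*\sqrt\rho\,\log\rho .
\end{equation}
In what follows, \emph{with high probability} means on an event of probability at least $1-\exp(-N/(C_*\sqrt\rho))$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assm:data}--\ref{assm:recourse} hold.
Let $\tau\in(0,1]$, let $Y\subset\interior X$ be compact, and let $\bar t,\delta>0$.
There is a constant $C_*$ such that, if \eqref{eq:regime} holds, then with high probability the following is true simultaneously for all runs of Algorithm~\ref{alg} whose initial multipliers satisfy \eqref{eq:multbound}.
If the solution $\y(\cdot)$ of \eqref{eq:ode} with $\y(0)=\y^0$ remains in $Y$ on $[0,\bar t]$, then
\[
\norm{\y^k-\y(k/\rho)}\le\delta\qquad\text{for all }0\le k\le\rho\bar t,
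\]
and \eqref{eq:multbound} holds for these $k$.
The coefficient in \eqref{eq:ode} satisfies $\kappa(1)=\pi^2/12$ and $\abs{\kappa(\tau)-1}\le\tau$.
\end{theorem}
\begin{proof}
The statements about $\kappa$ are in Lemma~\ref{lem:scalar}.
Decrease $\delta$ so that $Y'=B_\delta(Y)\subset\interior X$.
Apply Proposition~\ref{prop:window} on $Y'$, with a tolerance $\delta'$ to be chosen, at every point of a $\frac12\eps^{3/2}$-net of $Y'$.
Such a net needs at most $C\rho^n$ points.
If $C_*$ is large, depending on $\delta'$, then under \eqref{eq:regime} all the corresponding events occur with high probability.
Since $\v_\tau$ is Lipschitz, we then have
\begin{equation}
\label{eq:euler}
\norm{\y^{k+K}-\y^k+\Delta\v_\tau(\y^k)}\le2\delta'\Delta
\end{equation}
whenever $\y^k\in Y'$ and \eqref{eq:multbound} holds.
Throughout such a window, \eqref{eq:multbound} persists and the iterates move by at most $L\Delta$.

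Let $\Lambda\ge1$ bound both the norm and the Lipschitz constant of $\v_\tau$ on $X$, and let $\eta_j=\norm{\y^{jK}-\y(j\Delta)}$.
As long as $\eta_0,\dots,\eta_j\le\delta$ and $(j+1)\Delta\le\bar t$, Inequality~\eqref{eq:euler} gives
\[
\eta_{j+1}\le(1+\Lambda\Delta)\eta_j+2\delta'\Delta+\Lambda^2\Delta^2 .
\]
Since $\eta_0=0$, it follows that $\eta_{j+1}\le e^{\Lambda\bar t}(2\delta'+\Lambda^2\Delta)$.
Choose $\delta'$ small, and then $C_*$ large, so that this bound and $(L+\Lambda)\Delta$ are both at most $\delta/2$.
By induction, $\eta_j\le\delta/2$ whenever $j\Delta\le\bar t$.
Between multiples of $K$ the error grows by at most $(L+\Lambda)\Delta$, which completes the proof.
\end{proof}

The event in Theorem~\ref{thm:main} does not depend on the initial data, so the theorem can be applied repeatedly along one run.
This gives conclusions for all later iterations.
In the two corollaries, the initial multipliers are again assumed to satisfy \eqref{eq:multbound}; zero multipliers do.

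\begin{corollary}
\label{cor:attractor}
Let $\y^\circ$ be an asymptotically stable equilibrium of \eqref{eq:ode} on $\interior X$, and let $\y^0$ lie in its basin of attraction.
For every $\delta>0$ there are $\bar t$ and $C_*$ such that, if \eqref{eq:regime} holds, then with high probability
$\norm{\y^k-\y^\circ}\le\delta$ for all $k\ge\rho\bar t$.
\end{corollary}
\begin{proof}
Choose $\delta_1\le\delta$ so that $B=B_{\delta_1}(\y^\circ)$ lies in the basin and solutions starting in $B$ stay within $\delta/2$ of $\y^\circ$.
Attraction is uniform on the compact set $B\cup\set{\y^0}$.
Hence the solutions starting in this set remain in a compact set $Y\subset\interior X$, and are within $\delta_1/2$ of $\y^\circ$ from some time $t_1>0$ onward.
Apply Theorem~\ref{thm:main} with $\bar t=t_1+1$ and tolerance $\delta_1/2$, restarting every $\lceil\rho t_1\rceil$ iterations.
Each restart point after the initial one lies in $B$, and the claim follows.
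\end{proof}

\begin{corollary}
\label{cor:stationary}
Suppose that $Y=\set{\y\in X:F(\y)\le\bar F}$ lies in $\interior X$ and that $F(\y^0)<\bar F$.
Let $b=\max_Y\norm{\v_\tau-\grad F}$, and suppose that $\norm{\grad F}>b$ wherever $F=\bar F$.
For every $\delta>0$ there are $\bar t$ and $C_*$ such that, if \eqref{eq:regime} holds, then with high probability all $\y^k$ lie in $Y$ and
\[
\frac1k\sum_{j=0}^{k-1}\norm{\grad F(\y^j)}^2\le b^2+\delta\qquad\text{for all }k\ge\rho\bar t .
\]
\end{corollary}
\begin{proof}
Decreasing $\delta$ if necessary, choose $F(\y^0)<F_1<F_2<\bar F$ so that $\norm{\grad F}^2>b^2+\delta$ wherever $F_1\le F\le\bar F$.
Since $\grad F$ is Lipschitz, \eqref{eq:euler} implies, for $\y^k\in Y$,
\begin{align*}
F(\y^{k+K})-F(\y^k)
&\le-\Delta\norm{\grad F(\y^k)}^2+\Delta(b+2\delta')\norm{\grad F(\y^k)}+C\Delta^2\\
&\le-\frac\Delta2\Big(\norm{\grad F(\y^k)}^2-b^2-\frac\delta2\Big),
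\end{align*}
provided that $\delta'$ is small and $C_*$ is large.
Thus $F$ decreases across any window that starts with $F_1\le F\le F_2$.
It changes by at most $C\Delta$ within any window.
By induction, $F(\y^{jK})\le F_2$ for all $j$, and all iterates lie in $Y$.
Summing over $J$ windows gives
\[
\frac1J\sum_{j<J}\norm{\grad F(\y^{jK})}^2\le b^2+\frac\delta2+\frac{2(\bar F-\min_YF)}{J\Delta}.
\]
Finally, $\norm{\grad F}^2$ is bounded and varies by at most $C\Delta$ within a window, so the claim holds for large $\bar t$ and $C_*$.
\end{proof}

Corollary~\ref{cor:stationary} gives a guarantee in each of three cases.
\begin{enumerate}
\item \emph{Continuous recourse.} If the recourse function is continuous on its domain, then $\gj F=\0$ and $b=0$. The standard method reaches any prescribed accuracy, although the scenario costs need be neither Lipschitz nor Clarke regular.
\item \emph{Pure integer recourse.} If $f$ depends on $\z$ only through integer components, then $\Phi(\cdot,\bze)$ takes finitely many values, and $\ga F=\grad g$. The standard method then follows the gradient flow of $g+\frac{\pi^2}{12}\mathbb{E}[\Phi]$. If it is run with $f$ multiplied by $12/\pi^2$, its limiting field is the gradient of the original $F$, and the proof above applies with $b=0$.
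\item \emph{General recourse.} In all cases $b\le\tau\max_Y\norm{\gj F}$, so any prescribed accuracy is reached with a sufficiently short, fixed step length.
\end{enumerate}

\section{Discussion}
\label{sec:discussion}

\subsection{Compared with other work}

The analyses in \cite{harwood,rock19,evens,hong,wang,lin} show that residuals tend to zero.
In the regime of Theorem~\ref{thm:main} there may be no fixed point near the iterates (see \S\ref{sec:fixedcharge}), and it is the scenarios that keep cycling that transmit the cost of the jumps to the first stage.
In exchange for its weaker hypotheses, the theorem gives convergence only up to a tolerance, which can be made arbitrarily small by the choice of $\rho$ and $N$.

Several ingredients are known in other settings.
That a density regularizes expected integer recourse is classical \cite{schultz}, and Lemma~\ref{lem:gradient} is an instance of the decomposition of the derivative of a function of bounded variation \cite{afp}.
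The passage from Proposition~\ref{prop:window} to the corollaries is the standard differential equation method \cite{benaim}, and continuous-time limits of ADMM for smooth convex problems appear in \cite{franca}.
The competition between flow and pinning seen in Theorem~\ref{thm:example} has a counterpart for proximal iterations on oscillating energies \cite{braides}.
For $\tau<1$, the recursion \eqref{eq:scalar} reduces to a contracted rotation, whose periodic orbits and staircase of rotation numbers are known \cite{ns,ln}; Appendix~\ref{app:scalar} rederives what is needed.
The contribution here is the reduction of ADMM to this recursion, the coefficient $\kappa$, and their consequences.

\subsection{Local versus global solution}

Global solution of \eqref{SP} is what allows a scenario to detect a jump.
A local solver, as permitted in \cite{harwood}, may leave the integer variables at their initial values forever.
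The method then works on a restriction of Problem~\eqref{sampled} in which fixed charges are constants, and so cannot weigh them against other costs.
Theorem~\ref{thm:main} shows that with global solutions the standard method recovers the fraction $\pi^2/12$ of their effect.

\subsection{Step length, scaling and limitations}

A step length is usually expected to affect only the speed of convergence and the range of admissible penalties.
Here it changes the limit itself.
In contrast, replacing $\rho$ by $\rho$ times a fixed positive definite matrix amounts to a linear change of first-stage variables, and leaves the zeros of $\v_\tau$ where they are.
Variable-specific penalties, as used in \cite{ww}, therefore do not remove the bias in this regime.

The analysis has limits.
It does not cover integer first-stage variables, or trajectories that reach the boundary of $X$.
It also gives no explicit value of $C_*$, and so does not say how accurate \eqref{eq:ode} is at a given moderate penalty.

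\section{Illustrative examples}
\label{sec:examples}

\subsection{A fixed charge, and the critical value of $\rho$}
\label{sec:fixedcharge}

Capacity $y\in X=[0,1]$ is bought at cost $g(y)=y/2$, and a unit charge is paid if the net demand $h$ exceeds it.
The recourse cost is $\Phi(h-y)$, where
\[
\Phi(s)=\min\set{z_1:2z_1-z_2=s,\ z_1\in\set{0,1},\ z_2\in[0,3]}
\]
equals $0$ on $[-3,0]$ and $1$ on $(0,2]$.
Let $h$ have density $\max\set{1-\abs h,0}$.
Then
\[
F(y)=\tfrac12y+\tfrac12(1-y)^2,\qquad v_1(y)=\tfrac12-\tfrac{\pi^2}{12}(1-y).
\]
The function $F$ is strongly convex, with minimizer $1/2$.
By the Glivenko--Cantelli theorem, the solutions of the sampled problems converge to $1/2$.
However, the zero of $v_1$ is
\[
y^\circ=1-6/\pi^2\approx0.392 .
\]

\begin{theorem}
\label{thm:example}
Apply Algorithm~\ref{alg} to this problem with $\tau=1$, zero initial multipliers and $y^0\in(0,1)$.
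Let $N\to\infty$ and $\rho=\rho_N\to\infty$.
For each $\delta>0$, the following hold with probability tending to one.
\begin{enumerate}
\item If $\rho\,(\log N/N)^2\to0$, then $\limsup_k\abs{y^k-y^\circ}\le\delta$.
\item If $\rho\,(\log N/N)^2\to\infty$, then $\sup_k\abs{y^k-y^0}\le\delta$.
\item If $y^0\le y^\circ$, then $\sup_ky^k\le y^\circ+\delta$, whatever the growth of $\rho_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Corollary~\ref{cor:attractor}, since its hypothesis implies $N/(\sqrt\rho\log\rho)\to\infty$.

For the other parts, take $\delta$ small and let $r=\sqrt{2/\rho}$.
The following formulas hold as long as the iterates stay in a fixed compact subset of $(0,1)$, which the barriers constructed below ensure.
Let $a_i^k=h_i-y^k+\lambda_i^k/\rho+r^2/4$.
Solving \eqref{eq:prox} gives $x_i^{k+1}=h_i-a_i^k+q_i^k$, where $q_i^k=a_i^k$ if $0<a_i^k<r$, $q_i^k\in\set{0,r}$ if $a_i^k=r$, and $q_i^k=0$ otherwise.
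With $\bar q^k$ denoting the average over $i$,
\begin{equation}
\label{eq:example}
y^{k+1}=y^k-\tfrac14r^2+\bar q^k,\qquad
\lambda_i^{k+1}/\rho=q_i^k-\bar q^k,\qquad
a_i^{k+1}=h_i-(2y^{k+1}-y^k)+q_i^k .
\end{equation}
In particular $\abs{\lambda_i^k}/\rho\le r$, so $q_i^k=0$ unless $\abs{h_i-y^k}\le2r$.
By the Glivenko--Cantelli theorem, the largest fraction of the sample in an interval of length $4r$ tends to zero.
We may thus assume that $\abs{y^{k+1}-y^k}\le r/100$ for all $k$.

\emph{Part 2.}
Here $Nr=o(\log N)$.
We show that a gap in the sample blocks upward motion, and that a cluster blocks downward motion.

Suppose that $(y^0,y^0+\delta)$ contains an interval of length $6r$ with no sample points.
Within $r/2$ of its center we have $y^{k+1}<y^k$, so the iterates never pass the center.

Suppose next that $[\bar y-r,\bar y+r]\subset(y^0-\delta,y^0)$, and that more than $2Nr$ sample points lie in $[\bar y+\frac38r,\bar y+\frac58r]$.
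If $\abs{y^k-\bar y}\le r/16$, then $h_i-(2y^{k+1}-y^k)\in(r/4,3r/4)$ for each of these points.
By \eqref{eq:example}, either $q_i^k\ge r/4$ or $q_i^{k+1}\ge r/4$.
Hence $y^{k+2}-y^k\ge-r^2/2+2r\cdot r/4=0$.
By induction $y^{2j}\ge\bar y$ for all $j$, and so $y^k\ge\bar y-r/100$ for all $k$.

It remains to show that gaps and clusters exist.
For each there are at least $1/(Cr)$ disjoint candidate intervals, each of probability $p\in[r/C,6r]$.
A candidate is empty with probability $(1-p)^N\ge e^{-12Nr}=N^{-o(1)}$.
It contains exactly $j=\fl{2Nr}+1$ points with probability at least $(Np/j)^j(1-p)^N$.
This is at least $e^{-CNr}=N^{-o(1)}$ if $Nr\ge1/2$, and at least $Nr/C$ otherwise.
Since $1/r\ge N/\log N$ for large $N$, the sum of the success probabilities over the candidates is at least $N^{1-o(1)}$ in every case.
Multinomial counts are negatively associated \cite{jp}: the probability that all counts exceed given levels, or that all fall below them, is at most the product of the individual probabilities.
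So the probability that every candidate fails is at most $\exp(-N^{1-o(1)})$.

\emph{Part 3.}
Passing to subsequences and using Part 2, we may assume that $Nr\to\infty$.
Let $y_+=y^\circ+\delta/2$ and $y_-=y^0/2$, so that $v_1(y_-)<0<v_1(y_+)$.
Apply Proposition~\ref{prop:window} at these two points only, with a tolerance smaller than $\abs{v_1(y_\pm)}$.
With probability tending to one, both events occur, and at most $16Nr$ sample points lie within $3r$ of $y_+$.

By \eqref{eq:example}, a step that crosses $y_+$ upward then ends in $[y_+,y_++16r^2]$, and $16r^2\le\frac12\eps^{3/2}$ for large $\rho$.
By Proposition~\ref{prop:window}, a window of $K$ iterations that starts in this interval ends lower than it started, and moves by at most $L\Delta$ in between.
Therefore $y^k\le y_++16r^2+L\Delta$ for all $k$.
Downward steps have length at most $r^2/4$, so the same argument at $y_-$ keeps the iterates away from $0$.
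\end{proof}

Part 2 shows that the order $\sqrt\rho\log\rho$ in \eqref{eq:regime} cannot be reduced.
It also bears on the critical penalty in any theory based on convergence to a fixed point.
Consider a fixed point of the algorithm with $y\in[4/N,1)$.
Stationarity gives $\lambda_i=-1/2$ whenever $h_i\ne y$.
The multipliers sum to zero and the sample points are almost surely distinct, so exactly one scenario has $h_i=y$, and its multiplier is $(N-1)/2$.
Comparing $x=y$ with $x=y-4/N$ in its subproblem gives $1-2+8\rho/N^2\ge0$.
Thus such fixed points exist only for $\rho\ge N^2/8$.
By Part 2, at penalties this large the iterates remain near their starting point.

\subsection{Arbitrary limiting dynamics}

In more than one dimension, $\ga F$ and $\gj F$ need not separately be gradients.
The standard method then need not minimize any function.
In fact its limiting equation is essentially unrestricted by $F$.

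\begin{proposition}
\label{prop:universal}
Let $X$ be a box, $g$ a polynomial, $\w:\R^n\to\R^n$ continuous, and $\eta>0$.
There is an instance of Problem~\eqref{problem}, with mixed-integer linear recourse and satisfying Assumptions~\ref{assm:data}--\ref{assm:recourse}, such that
\[
\norm{F-g}_{C^2(X)}\le\eta\qquad\text{and}\qquad\max\nolimits_X\norm{\v_1+\w}\le\eta .
\]
\end{proposition}
\begin{proof}
Write $\kappa=\pi^2/12$ and $\b=-(\w+\grad g)/(1-\kappa)$.
Take $\T=\mathbf{I}$, and let $\h$ have a smooth density supported in $B_{\eta_1}(\0)$.
Tile a large cube by closed cubes of side $\eta_2$ with centers $\s_j$, and let
\[
\Phi(\s)=\min\Big\{-\sum_j\b(-\s_j)\tr\p_j:\ \s=\sum_j(z_j\s_j+\p_j),\ \sum_jz_j=1,\ \norm{\p_j}_\infty\le\tfrac12\eta_2z_j,\ z_j\in\set{0,1}\Big\}.
\]
Inside the $j$th cube, $\M\tr\grad\Phi=\b(-\s_j)$.
So $\ga F$ is uniformly close to $\grad g+\b$ when $\eta_1$ and $\eta_2$ are small.
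Fix such an $\eta_1$ and the density, and let $\eta_2\to0$.
Since $\abs\Phi\le C\eta_2$, the function $(F-g)(\y)=\int\Phi(\s)\varphi(\s+\y)\,d\s$ tends to zero in $C^2(X)$.
By Lemma~\ref{lem:gradient}, $\v_1=(1-\kappa)\ga F+\kappa\grad F$.
This is as close as desired to $\grad g+(1-\kappa)\b=-\w$.
\end{proof}

For instance, take $X=[-2,2]^2$, $g(\y)=\frac12\norm{\y}^2$ and $\w(\y)=(1-\norm{\y}^2)\y+(-y_2,y_1)$.
For small $\eta$, $F$ is strongly convex and its minimizer is near the origin.
Yet $-\v_1$ points strictly into the annulus $\frac12\le\norm{\y}\le\frac32$ along its boundary, and has a positive angular component throughout it.
Apply Theorem~\ref{thm:main} with a restart every $\lceil\rho\rceil$ iterations.
With high probability, a run started in the annulus circles the minimizer forever, at a distance that does not shrink as $\rho$ and $N$ grow subject to \eqref{eq:regime}.

\section{Conclusions}

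This work has identified the limit of progressive hedging, for many scenarios and a large penalty, on two-stage problems with general polynomial or mixed-integer recourse.
The method accounts correctly for all continuous variation of the recourse function, and for the fraction $\pi^2/12$ of its jumps.
The same analysis shows how to correct this, by a short multiplier step or by rescaling pure integer costs, and determines the order of penalty at which the description breaks down.
Extending it to active first-stage constraints and to integer first-stage decisions remains open.

\appendix

\section{The scalar recursion}
\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
By symmetry it suffices to treat $\gamma>0$ and to show that $\int_0^\infty m=\kappa(\tau)r_+^2/2$.
Below, ``eventually'' means after a number of steps that is bounded uniformly over the solutions considered, for fixed $\gamma$.

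While $u_k\le0$ we have $x_k\le0$, so $u_k$ increases by at least $\tau\gamma$.
When $u_k>0$, either $x_k=0$ and $u_{k+1}=u_k+\tau\gamma$, or $x_k=u_k$ and $u_{k+1}=\beta u_k+\tau\gamma$.
We call the latter step a \emph{release}.
Thus $u_k$ is eventually positive and remains so.
If $\gamma>r_+$, then $u_{k+1}\ge\beta u_k+\tau\gamma$ shows that eventually $u_k>r_+$, so $m(\gamma)=0$.
By scaling, it remains to consider $r_+=1$ and $0<\gamma<1$.

\emph{Release times.}
A release decreases $u_k$ by at least $\tau(1-\gamma)$, and any other step increases it by $\tau\gamma$.
So eventually a release occurs with $u_k\in[1,1+\tau\gamma]$.
Since $\beta(1+\tau\gamma)\le1$, from then on
\begin{equation}
\label{eq:trap}
\beta+\tau\gamma\le u_k\le1+\tau\gamma .
\end{equation}
Let $t_0<t_1<\cdots$ be the subsequent release times, and define $w_j$ by $u_{t_j}=1+\tau\gamma(t_j-w_j)$.
From $u_{t_{j+1}}=\beta u_{t_j}+(t_{j+1}-t_j)\tau\gamma$ we obtain
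\begin{equation}
\label{eq:lift}
t_j-1\le w_j\le t_j,\qquad w_{j+1}=\beta w_j+\tau t_j+1/\gamma .
\end{equation}

\emph{Periodic solutions.}
For $\theta\ge1$ let
\[
\Gamma(\theta)=\tau^2\sum_{l\ge1}\beta^{l-1}\fl{l\theta}.
\]
This function is nondecreasing and unbounded, and $\Gamma(1)=1$.
As a sum of nondecreasing step functions, its increase over any interval is the sum of its jumps, which occur at rational points.
Hence, for almost every $\gamma\in(0,1)$, there is a rational $\theta=p/q>1$, in lowest terms, with
\begin{equation}
\label{eq:tongue}
\Gamma(\theta-)<1/\gamma<\Gamma(\theta).
\end{equation}
Fix such a $\gamma$.
For $i\in\mathbb{Z}$ define
\[
t_i^*=\fl{i/q},\qquad w_i^*=\frac1{\tau\gamma}+\tau\sum_{l\ge1}\beta^{l-1}t^*_{i-lp}.
\]
Both sequences are nondecreasing, $w_i^*-t_i^*$ has period $q$, and $w^*_{i+p}=\beta w_i^*+\tau t_i^*+1/\gamma$.
Since $\fl{l\theta}\le t_i^*-t^*_{i-lp}\le\lceil l\theta\rceil$,
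\[
\Gamma(\theta)-1/\gamma\le\tau(t_i^*-w_i^*)\le\Gamma(\theta-)+\tau-1/\gamma .
\]
By \eqref{eq:tongue}, this gives the strict inequalities $t_i^*-1<w_i^*<t_i^*$.

\emph{Every solution locks onto a periodic one.}
Choose $i$ with $w_i^*\le w_0\le w^*_{i+1}$.
The strict inequalities and \eqref{eq:lift} give $t_i^*\le t_0\le t^*_{i+1}$, and by induction
\[
w^*_{i+jp}\le w_j\le w^*_{i+1+jp},\qquad t^*_{i+jp}\le t_j\le t^*_{i+1+jp}.
\]
The two bounds on $t_j$ coincide unless $q$ divides $i+1+jp$.
This happens exactly for $j=j_0+lq$, $l\ge0$, where $0\le j_0<q$.
Choose $i'\in\set{i,i+1}$ with $t_{j_0}=t^*_{i'+j_0p}$.
We claim that $t_j=t^*_{i'+jp}$ for all $j\ge j_0$.
Only the indices $j=j_0+lq$ with $l\ge1$ need to be checked.
If the claim holds before such an index, then the difference $w_j-w^*_{i'+jp}$ has been multiplied by $\beta$ at every step since $j_0$.
Therefore
\[
w_j-t^*_{i'+jp}=(1-\beta^{lq})\big(w^*_{i'+j_0p}-t^*_{i'+j_0p}\big)+\beta^{lq}(w_{j_0}-t_{j_0})\in(-1,0).
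\]
By \eqref{eq:lift}, this forces $t_j=t^*_{i'+jp}$.

\emph{The average.}
So the release times are eventually the integer parts of an arithmetic progression with difference $\theta$.
Extend this pattern to all times, and let $\alpha=1/\theta$.
The number $n_j(k)$ of releases in the $j$ steps preceding time $k$ is $\fl{j\alpha}$ or $\fl{j\alpha}+1$, and its mean over a period in $k$ is $j\alpha$.
The sequence $u_k$ approaches the periodic sequence $\tau\gamma\sum_{j\ge0}\beta^{n_j(k)}$, because their difference is multiplied by $\beta$ at each release.
Hence the averages of $u_k$ converge uniformly to $\gamma U(\alpha)$, where
\[
U(\alpha)=\tau\sum_{j\ge0}\beta^{\fl{j\alpha}}\big(1-\tau(j\alpha-\fl{j\alpha})\big).
\]
Summing \eqref{eq:scalar} shows that the averages of $x_k$ converge uniformly to $\gamma$.
Thus $m(\gamma)=\gamma(U(\alpha)-1)$.
Each term of $U$ is continuous and piecewise linear in $\alpha$, and $U(1)=1$.
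Integrating the derivatives term by term gives
\[
m(\gamma)=\gamma\int_{\alpha}^1\tau^2\sum_{j\ge1}j\beta^{\fl{j\alpha'}}\,d\alpha' .
\]

\emph{The integral.}
Let $\alpha'\in(0,1)$ be irrational.
By \eqref{eq:tongue}, $\alpha'>\alpha$ if and only if $\gamma<1/\Gamma(1/\alpha')$.
Exchanging the order of summation gives
\[
\Gamma(1/\alpha')=\tau^2\sum_{j\ge1}\sum_{l>j\alpha'}\beta^{l-1}=\tau\sum_{j\ge1}\beta^{\fl{j\alpha'}}.
\]
By Tonelli's theorem and \eqref{eq:kappa},
\[
\int_0^1m(\gamma)\,d\gamma=\int_0^1\frac{\tau^2\sum_{j\ge1}j\beta^{\fl{j\alpha'}}}{2\,\Gamma(1/\alpha')^2}\,d\alpha'=\frac{\kappa(\tau)}2 .
\]
By \eqref{eq:trap}, $\beta(1-\gamma)\le m(\gamma)\le\beta(1-\gamma)+\tau$, and integration gives $1-\tau\le\kappa(\tau)\le1+\tau$.
For $\tau=1$, the integrand in \eqref{eq:kappa} equals $(j+1)/(2j)$ on $\big(\frac1{j+1},\frac1j\big)$.
Hence $\kappa(1)=\sum_{j\ge1}1/(2j^2)=\pi^2/12$.
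\end{proof}

\section{Results on semialgebraic functions}
\label{app:geometry}

We use the following standard facts \cite{bcr,vdd}.
Given finitely many semialgebraic sets and functions, space can be partitioned into finitely many $C^2$ cells, compatible with the sets, on each of which the functions are $C^2$.
Closure and Zariski closure preserve the dimension of a semialgebraic set $A$, while the frontier $\bar A\setminus A$ has smaller dimension.
If a projection has one-dimensional fibers over a set of dimension $j$, its domain has dimension at least $j+1$.
A bounded semialgebraic set of dimension $j$ has finite $j$-dimensional measure.

We also use Wongkew's theorem \cite{wongkew}, in the following form.
If $H\subset\R^d$ is a real algebraic set of dimension at most $d-j$, defined by polynomials of degree at most $k$, then
\begin{equation}
\label{eq:wongkew}
\vol\big(B_r(H)\cap B_\delta(\s)\big)\le C(d,k)\,r^j\delta^{d-j}\qquad\text{for all }\s\text{ and }0<r\le\delta .
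\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $\Sigma$ be the set of points that have no neighborhood on which $\Phi$ is continuously differentiable.
It is closed, semialgebraic and contained in $\Omega$.
By cell decomposition, its dimension is at most $d-1$.
On lines parallel to a coordinate axis, $\Phi$ is piecewise monotone with a uniformly bounded number of pieces.
Since $\Phi$ is bounded, and constant outside $\Omega$, Fubini's theorem shows that $\grad\Phi$ is integrable.

The graph of $\Phi$ over $\R^d\setminus\Sigma$ has dimension $d$, so its frontier has dimension at most $d-1$.
Hence the set $A$ of points of $\Sigma$ over which this frontier has an infinite fiber has dimension at most $d-2$.
Take a $C^2$ cell decomposition compatible with $\Sigma$ and $\Phi$.
Let $\Sigma'$ be the closure of the union of $A$, the cells of $\Sigma$ of dimension at most $d-2$, and the frontiers of the other cells of $\Sigma$.
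Then $\dim\Sigma'\le d-2$.
Near each point of $\Sigma_0$, the set $\Sigma$ coincides with a single $(d-1)$-dimensional cell.
Cells are contractible and so admit continuous unit normals.
This proves the second claim.

Let $\bsi\in\Sigma_0$, and fix one side of $\Sigma_0$.
The cluster values of $\Phi$ at $\bsi$ from that side form the intersection of the closures of $\Phi(O_j)$, where the $O_j$ are nested, connected, one-sided neighborhoods shrinking to $\bsi$.
This intersection is a nonempty compact interval.
It is finite because $\bsi\notin A$, so it is a single point.
Thus the one-sided limits exist at every point of $\Sigma_0$.
They are continuous, since $\Phi^\pm(\bsi')$ lies in the closure of the corresponding $\Phi(O_j)$ for all $\bsi'\in\Sigma_0$ sufficiently near $\bsi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The bound $D_\eps\le C/\eps$ holds because $\Phi$ is bounded.

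\emph{Volume estimates.}
For $\theta>0$ let $E_\theta=\set{\s\notin\Sigma:1+\norm{\grad\Phi(\s)}>\theta}$.
These sets are described by sign conditions on one finite list of polynomials in $(\s,\theta)$.
For fixed $\theta$, let $H_\theta$ be the zero set of the product of those polynomials that do not vanish identically in $\s$.
Then $H_\theta$ contains the boundary of $E_\theta$, and its degree is bounded independently of $\theta$.
Likewise, $\Sigma$ lies in the zero set of a nonzero polynomial.
For $H=\Sigma$ or $H=H_\theta$, and $\ell\eps\le\delta\le1$, we claim that
\begin{equation}
\label{eq:tubes}
\vol\big(B_{\ell\eps}(H)\cap S\big)\le C\eps,
\qquad
\vol\big(B_{\ell\eps}(H)\cap B_{2\delta}(\Sigma')\big)\le C\eps\delta,
\end{equation}
with $C$ independent of $\theta$ and $\delta$.
The first bound follows from \eqref{eq:wongkew} with $j=1$.
The second is trivial if $\Sigma'$ is empty.
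Otherwise, \eqref{eq:wongkew} with $j=2$ gives $\vol B_\delta(\Sigma')\le C\delta^2$.
So $B_{2\delta}(\Sigma')$ is covered by $C\delta^{2-d}$ balls of radius $3\delta$, and each contributes at most $C\eps\delta^{d-1}$.

\emph{Away from $\Sigma$.}
Let $A_\eps=S\setminus B_{\ell\eps}(\Sigma)$.
If $\s\in A_\eps$ and $D_\eps(\s)>\theta$, then $B_{\ell\eps}(\s)$ meets $E_\theta$.
Hence $\s\in E_\theta\cup B_{\ell\eps}(H_\theta)$.

Next, fix $\eta,\delta\in(0,1)$.
For small $\eps$ we have $D_\eps\le\eta/\eps$ on $A_\eps\setminus B_{2\delta}(\Sigma')$.
Otherwise there would be balls disjoint from $\Sigma$, shrinking to a point outside $\Sigma'$, on which the oscillation of $\Phi$ stays bounded away from zero.
If the point is outside $\Sigma$, this contradicts continuity.
If it is in $\Sigma_0$, then each ball eventually lies on one side of $\Sigma_0$, and this contradicts the existence of the one-sided limits.

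Write the integral of $(D_\eps-\theta_0)_+$ as an integral of the volumes of level sets over $\theta_0<\theta\le C/\eps$.
Use the first bound in \eqref{eq:tubes} for $\theta\le\eta/\eps$, and the second for larger $\theta$.
For small $\eps$ this gives
\[
\int_{A_\eps}(D_\eps-\theta_0)_+\,d\s\le\int_{\theta_0}^\infty\vol(E_\theta\cap S)\,d\theta+C\eta+C\delta .
\]
Here $\eta$ and $\delta$ are arbitrary, and the first term tends to zero as $\theta_0\to\infty$ because $\grad\Phi$ is integrable.
Therefore the functions $D_\eps1_{A_\eps}$ have bounded integrals for small $\eps$, and are uniformly integrable along any sequence $\eps\to0$.
By Vitali's convergence theorem,
\[
\int_{A_\eps}\Psi_\eps\varphi_{\y_\eps}\,d\s\to\int\Psi\varphi_{\y}\,d\s .
\]

\emph{Near $\Sigma$.}
By \eqref{eq:tubes}, the integral of $D_\eps$ over $B_{\ell\eps}(\Sigma)$ is bounded, which completes the proof that $\int_SD_\eps\le C$.
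Let $\Sigma_\delta=\set{\bsi\in\Sigma:\dist(\bsi,\Sigma')\ge\delta}$, a compact subset of $\Sigma_0$.
For small $\eps$, the map $(\bsi,t)\mapsto\bsi+\eps t\bnu(\bsi)$ is injective on $\Sigma_\delta\times[-\ell,\ell]$, with Jacobian $\eps(1+O(\eps))$.
Its image lies in $B_{\ell\eps}(\Sigma)$.
Projecting to a nearest point of $\Sigma$ shows that the image contains $B_{\ell\eps}(\Sigma)\setminus B_{2\delta}(\Sigma')$.
Since $\eps\Psi_\eps$ is bounded, the integral of $\Psi_\eps\varphi_{\y_\eps}$ over the image converges to
\[
\int_{\Sigma_\delta}\int_{-\ell}^\ell\chi(\bsi,t)\,dt\ \varphi_{\y}(\bsi)\,d\bsi .
\]
By \eqref{eq:tubes}, the rest of $B_{\ell\eps}(\Sigma)$ contributes at most $C\delta$.
As $\chi$ is bounded and $\Sigma_0$ has finite area, letting $\delta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{afp} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

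\bibitem{atakan} S.~Atakan and S.~Sen. A progressive hedging based branch-and-bound algorithm for mixed-integer stochastic programs. \emph{Comput. Manag. Sci.}, 15:501--540, 2018.

\bibitem{atenas} F.~Atenas and M.~Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{boland} N.~Boland, J.~Christiansen, B.~Dandurand, A.~Eberhard, J.~Linderoth, J.~Luedtke and F.~Oliveira. Combining progressive hedging with a Frank--Wolfe method to compute Lagrangian dual bounds in stochastic mixed-integer programming. \emph{SIAM J. Optim.}, 28:1312--1336, 2018.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

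\bibitem{braides} A.~Braides. \emph{Local Minimization, Variational Evolution and $\Gamma$-Convergence}. Springer, 2014.

\bibitem{christiansen} J.~Christiansen, B.~Dandurand, A.~Eberhard and F.~Oliveira. A study of progressive hedging for stochastic integer programming. \emph{Comput. Optim. Appl.}, 86:989--1034, 2023.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{evens} B.~Evens, P.~Latafat and P.~Patrinos. Spingarn's method and progressive decoupling beyond elicitable monotonicity. arXiv:2504.00836, 2025.

\bibitem{franca} G.~Fran\c{c}a, D.~P.~Robinson and R.~Vidal. ADMM and accelerated ADMM as continuous dynamical systems. In \emph{Proc. 35th International Conference on Machine Learning}, 2018.

\bibitem{gade} D.~Gade, G.~Hackebeil, S.~M.~Ryan, J.-P.~Watson, R.~J.-B.~Wets and D.~L.~Woodruff. Obtaining lower bounds from the progressive hedging algorithm for stochastic mixed-integer programs. \emph{Math. Program.}, 157:47--67, 2016.

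\bibitem{harwood} S.~M.~Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. \emph{Oper. Res. Forum}, 2, 2021. arXiv:1902.07815.

\bibitem{hong} M.~Hong, Z.-Q.~Luo and M.~Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.}, 26:337--364, 2016.

\bibitem{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables, with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{ln} M.~Laurent and A.~Nogueira. Rotation number of contracted rotations. \emph{J. Mod. Dyn.}, 12:175--191, 2018.

\bibitem{licui} H.~Li and Y.~Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269, 2022.

\bibitem{lin} H.~Lin, J.~Yang, S.~Chen and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

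\bibitem{lw} A.~L{\o}kketangen and D.~L.~Woodruff. Progressive hedging and tabu search applied to mixed integer (0,1) multistage stochastic programming. \emph{J. Heuristics}, 2:111--128, 1996.

\bibitem{ns} J.~Nagumo and S.~Sato. On a response characteristic of a mathematical neuron model. \emph{Kybernetik}, 10:155--164, 1972.

\bibitem{rock19} R.~T.~Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. \emph{Set-Valued Var. Anal.}, 27:863--893, 2019.

\bibitem{rw} R.~T.~Rockafellar and R.~J.-B.~Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.}, 16:119--147, 1991.

\bibitem{schultz} R.~Schultz. Continuity properties of expectation functions in stochastic integer programming. \emph{Math. Oper. Res.}, 18:578--589, 1993.

\bibitem{sun} K.~Sun and X.~A.~Sun. A two-level distributed algorithm for nonconvex constrained optimization. arXiv:1902.07654, 2019.

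\bibitem{wang} Y.~Wang, W.~Yin and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78:29--63, 2019.

\bibitem{ww} J.-P.~Watson and D.~L.~Woodruff. Progressive hedging innovations for a class of stochastic mixed-integer resource allocation problems. \emph{Comput. Manag. Sci.}, 8:355--370, 2011.

\bibitem{wongkew} R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159:177--184, 1993.

\end{thebibliography}

\end{document}
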